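\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Price Manipulation, Hidden Convexity and Gradual Liquidation under Geometric Transient Market Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a security whose log-price responds linearly to past trades through a nonnegative decay kernel that is locally integrable and bounded at infinity. Exponential decay is the impact in Kato's geometric Ornstein--Uhlenbeck model, and power-law decay is allowed. For a martingale unaffected price, we show that three properties are equivalent: no round trip is profitable, no sale can be improved by intermediate purchases, and the kernel is completely positive. For such kernels the execution problem is convex when the price path is taken as the variable. Consequently, if the kernel is also nonconstant, the adaptive sell-only problem has a unique optimal liquidation, to which all nearly optimal strategies converge. This holds for every continuous positive unaffected price and every continuous, strictly increasing, concave utility with finite value. For a risk-neutral trader and a martingale price we determine the form of this liquidation. It always has a gradual part, and the L\'evy measure of the kernel decides whether initial, intermediate and terminal block sales occur.
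\end{abstract}

\section{Introduction}

The theory of optimal execution, which goes back to Bertsimas and Lo~\cite{BL} and Almgren and Chriss~\cite{AC}, asks how a large position should be sold under market impact (MI). Since Obizhaeva and Wang~\cite{OW}, much of it has concerned MI that decays over time.

When MI is added to the price through a decay kernel $G$, the execution cost is a quadratic form, and there is a general theory, due to Alfonsi, Schied and Slynko~\cite{ASS} and Gatheral, Schied and Slynko~\cite{GSS}. Positive definiteness of $G$ makes the problem convex and excludes price manipulation in the sense of Huberman and Stanzl~\cite{HS}. It does not exclude transaction-triggered manipulation, in which a seller gains from intermediate purchases. Both kinds are excluded if $G$ is convex and nonincreasing.

Additive MI can make prices negative, so it is natural to let MI act on the log-price. Kato~\cite{Kato} does this for a geometric Ornstein--Uhlenbeck (OU) price, whose mean reversion makes MI decay exponentially. For large holdings, his optimal static strategy consists of an initial block, gradual sales and a terminal block. He concludes that price recovery is a cause of gradual liquidation, and he leaves price manipulation and adaptive strategies for future study. Multiplicative MI has also been studied by Guo and Zervos~\cite{GZ} in the permanent case and by Becherer, Bilarev and Frentrup~\cite{BBF1,BBF2} for Markovian recovery. In particular, \cite{BBF2} solves an adaptive problem of OU type with an infinite horizon.

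With a general kernel and a nonlinear price function, the problem is neither Markovian nor concave in the trading rate. Abi Jaber et al.~\cite{ABDNT} treat additive concave impact with signals and slippage costs. They obtain existence and uniqueness under a monotonicity condition, and existence without it on countable probability spaces. The closest work on manipulation is that of Lee~\cite{Lee}, who shows that a kernel is safe for \emph{all} inputs and \emph{all} monotone price functions if and only if it is completely positive. That equivalence does not identify the safe kernels of a given price function. For the linear price function they form a strictly larger class.

In this paper we develop a general theory for log-linear MI with a nonnegative kernel. There are three main findings.

First, the exponential price function alone, tested on round trips alone, forces complete positivity (Theorem~\ref{th_manip}). For any other kernel, including the convex kernel $(1-t)^+$, profits are unbounded on some fixed horizon. For completely positive kernels, purchases never help a risk-neutral seller who faces a martingale price. Thus the two notions of manipulation, which differ in the additive model, coincide here. Complete positivity means that the impact reverts to a weighted average of its own past values and zero. This gives a converse to Kato's observation that mean reversion produces resilience: every manipulation-free resilience is a form of mean reversion.

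Second, every manipulation-free model of this type is convex in the price path (Theorem~\ref{th_avg}). The strategy that produces the average of two price paths earns at least the average cash flow at every instant, and has sold at most the average number of shares. This is a pathwise statement, so it applies to any unaffected price. For nonconstant kernels it gives existence and uniqueness in the adaptive sell-only problem with concave utility (Theorem~\ref{th_adapt}), with no Markov property, slippage cost or smallness assumption. For a risk-neutral trader, a single optimal stopping problem bounds the loss of any given strategy relative to the global optimum (Theorem~\ref{th_gap}).

Third, for a risk-neutral trader and a martingale price, we answer Kato's question of when MI causes gradual liquidation, for all manipulation-free kernels (Theorem~\ref{th_form}). Any price recovery makes the trader sell gradually throughout the horizon. Block sales, on the other hand, depend on the kernel. They may occur only at the two ends, also at intermediate times, or not at all.

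Several of our tools are classical. The sufficiency of complete positivity for the absence of profitable round trips is contained in~\cite{Lee}, and the underlying inequality is known from Zames and Falb~\cite{ZF} and Cl\'ement and Nohel~\cite{CN}. Our necessity argument is a form of the link between maximum principles and positive resolvents in potential theory; see also Alfonsi~\cite{Alf}. Using the impact as the control variable is standard for Markovian recovery~\cite{AFS,PSS}. We also use the log-sum inequality and a variational form of the sliding method~\cite{BN}.

Section~\ref{sec_model} describes the model. Section~\ref{sec_main} states the results and discusses examples, and Section~\ref{sec_concl} concludes. The proofs are in Appendix~\ref{sec_app}.

\section{The Model}\label{sec_model}

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},P)$ with the usual conditions. The unaffected price $(S^0_t)_{t\ge0}$ is continuous, adapted and strictly positive, with $S^0_0=1$. For a horizon $T>0$ we write $\bar S=\max_{t\le T}S^0_t$. The following condition is assumed throughout.

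\medskip\noindent
[A] The kernel $G:(0,\infty)\to[0,\infty)$ is Borel, integrable on $(0,1)$, bounded on $[1,\infty)$, and not almost everywhere zero.
\medskip

A \emph{strategy} is a uniformly bounded, progressively measurable process $(\zeta_t)_{0\le t\le T}$. It is the speed of selling, so negative values are purchases. The cumulative sales $\xi$, the displacement $D$, the price factor $s$, the price $S$ and the proceeds $W$ are
\begin{equation}\label{model}
\begin{gathered}
\xi_t=\int_0^t\zeta_v\,dv,\qquad D_t=(G*\zeta)_t=\int_0^tG(t-v)\zeta_v\,dv,\\
s_t=e^{-D_t},\qquad S_t=S^0_ts_t,\qquad W(\zeta)=\int_0^TS_t\zeta_t\,dt .
\end{gathered}
\end{equation}
The process $D$ is bounded and continuous. We set $\zeta_t=\xi_t=D_t=0$ for $t\in[-\infty,0)$. The model of~\cite{Kato} is the case where $G(t)=\alpha e^{-\beta t}$ and $\log S^0$ is an OU process with speed $\beta$.

A \emph{round trip} is a strategy with $\xi_T=0$. For holdings $\varphi>0$, let $\A^\pm_T(\varphi)$ be the set of strategies with $\xi_T\le\varphi$, and let $\A_T(\varphi)$ be the subset with $\zeta\ge0$. We call a strategy \emph{regular} if $D$ is Lipschitz in $t$, uniformly in $\omega$. Every strategy can be approximated by regular ones (Lemma~\ref{lem_reg}).

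Let $u:[0,\infty)\to\R$ be continuous, concave and strictly increasing. The value of the adaptive sell-only problem is
\begin{equation}\label{value}
V_T(\varphi;u)=\sup_{\zeta\in\A_T(\varphi)}\E[u(W(\zeta))].
\end{equation}
In the risk-neutral case $u(w)=w$ we write $V_T(\varphi)$. As in~\cite{Kato}, block sales appear as limits of nearly optimal strategies.

\begin{defn}
A \emph{liquidation} is an adapted, nondecreasing, right-continuous process $(\xi_t)_{0\le t\le T}$ with $\xi_0\ge0$ and $\xi_T=\varphi$. Its jumps, with $\xi_{0-}=0$, are called \emph{blocks}. We call $\xi^*$ \emph{the optimal liquidation} if, for every maximizing sequence in \eqref{value}, the cumulative sales converge to $\xi^*$ in $L^1(P\otimes dt)$.
\end{defn}

The existence of $\xi^*$ is thus a statement of existence, uniqueness and stability at once. Proposition~\ref{prop_attain} below relates it to the usual formulation with block trades.

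\section{Main Results}\label{sec_main}

\subsection{Price recovery without price manipulation}

Let $\hat G(p)=\int_0^\infty e^{-pt}G(t)\,dt$. We say that $G$ is \emph{completely positive} if $1/\hat G$ is a Bernstein function, that is,
\begin{equation}\label{LK}
\frac1{\hat G(p)}=\kappa p+\int_{(0,\infty]}(1-e^{-pr})\,\nu(dr),\qquad p>0,
\end{equation}
where $\kappa\ge0$ and the L\'evy measure $\nu$ satisfies $\int(1\wedge r)\,\nu(dr)<\infty$. An atom of $\nu$ at $\infty$ is allowed. All completely monotone kernels satisfying [A] are of this type~\cite[Chapter 7]{SSV}.

We have $\nu=0$ exactly when $G$ is constant almost everywhere. Since $\hat G(\infty)=0$, we have $\kappa>0$ whenever $\nu$ is finite. For regular strategies, \eqref{LK} turns \eqref{model} into
\begin{equation}\label{defA}
\zeta_t=(AD)_t:=\kappa\dot D_t+\int(D_t-D_{t-r})\,\nu(dr).
\end{equation}
So the displacement is pulled towards its value $r$ time units earlier with weight $\nu(dr)$. The OU case is $\kappa=1/\alpha$ and $\nu=(\beta/\alpha)\delta_\infty$.

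As usual, we test for manipulation with a martingale price, so that no profit comes from a trend.

\begin{theorem}\label{th_manip}
Let $S^0$ be a martingale. The following are equivalent.
\begin{itemize}
\item[(i)] $\E[W(\zeta)]\le0$ for every $T$ and every round trip $\zeta$ on $[0,T]$.
\item[(ii)] For every $T$, the expected proceeds of round trips on $[0,T]$ are bounded above.
\item[(iii)] $\sup_{\zeta\in\A^\pm_T(\varphi)}\E[W(\zeta)]=V_T(\varphi)$ for all $T,\varphi>0$.
\item[(iv)] $G$ is completely positive.
\end{itemize}
\end{theorem}

The kernel $G(t)=(1-t)^+$ shows the mechanism. In the limit of fast trading, selling $x$ shares at displacement $d$ yields $e^{-d}-e^{-d-x}$. Sell $M$ shares at time $0$ and buy $M/2$ at time $1/2$; together these trades make no loss. At time $1$ the displacement is $-M/4$, so the price has overshot. Sell $M/4$ shares then, and buy $3M/16$ at each of the times $2,3,4,5$. With $S^0\equiv1$, this round trip earns at least
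\[
e^{M/4}-1-4(e^{3M/16}-1),
\]
which tends to infinity with $M$. As in this example, the manipulations we construct may need large trades.

\subsection{Convexity in the price path}

For $x,y\in(0,1)$, let $H(x|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\ge0$.

\begin{theorem}\label{th_avg}
Let $G$ be completely positive, let $\zeta,\zeta'$ be regular strategies, and let $\theta\in(0,1)$. There is a regular strategy $\zeta^\theta$ whose price factor is $s^\theta=(1-\theta)s+\theta s'$. With $w=\theta s'/s^\theta$, it is given by
\begin{equation}\label{avg_formula}
\zeta^\theta_t=(1-w_t)\zeta_t+w_t\zeta'_t+\int H(w_t|w_{t-r})\,\nu(dr),
\end{equation}
and it satisfies
\begin{equation}\label{avg_ineq}
s^\theta_t\zeta^\theta_t\ge(1-\theta)s_t\zeta_t+\theta s'_t\zeta'_t,\qquad
\xi^\theta_t\le(1-\theta)\xi_t+\theta\xi'_t .
\end{equation}
Conversely, suppose that for all $T$, $\theta$ and regular $\zeta,\zeta'$, some strategy with price factor $s^\theta$ satisfies \eqref{avg_ineq}. Then $G$ is completely positive.
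\end{theorem}

Averaging price paths therefore preserves both the sell-only constraint and the bound on total sales, and the proceeds are concave along such averages. For instance, $V_T(\varphi;u)$ is concave in $\varphi$. The main consequence is the following.

\begin{theorem}\label{th_adapt}
Let $G$ be completely positive with $\nu\ne0$, and assume $V_T(\varphi;u)<\infty$. Then the optimal liquidation $\xi^*$ exists.
\end{theorem}

For a liquidation $\xi$, let $\tau_a=\inf\{t:\xi_t>a\}$ be the time at which share $a\in[0,\varphi)$ is sold. When $G(0):=G(0+)$ exists in $[0,\infty]$, the proceeds of $\xi$ are
\[
\overline W(\xi)=\int_0^\varphi S^0_{\tau_a}\exp\Big(-\int_0^aG(\tau_a-\tau_b)\,db\Big)da .
\]

\begin{proposition}\label{prop_attain}
In the setting of Theorem~\ref{th_adapt}, assume that $\E[u(\varphi\bar S)]<\infty$, that $G$ is continuous on $(0,\infty)$, and that $G$ either has a finite limit at $0$ or is nonincreasing. Then $\xi^*$ maximizes $\E[u(\overline W(\xi))]$ over all liquidations, and the maximum is $V_T(\varphi;u)$. If $G(0)<\infty$, it is the only maximizer. If $G(0)=\infty$, every maximizer coincides with $\xi^*$ on $[0,T)$ once its sales at price zero are deleted.
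\end{proposition}

Although the objective need not be concave in $\zeta$, first-order information certifies global optimality. For $\zeta\in\A_T(\varphi)$, define
\[
M_t=S_t-\int_t^TG(v-t)S_v\zeta_v\,dv,\qquad
\Delta(\zeta)=\varphi\sup_\tau\E[M_\tau]-\E\int_0^TM_t\zeta_t\,dt,
\]
where $\tau$ runs over stopping times with values in $[0,T]$. Here $M_t$ is the marginal revenue of a sale at time $t$, net of its effect on later sales. The gap $\Delta(\zeta)$ measures how far the shares are from being sold at optimal stopping times for $M$.

\begin{theorem}\label{th_gap}
Let $G$ be completely positive and $\E[\bar S]<\infty$. For every $\zeta\in\A_T(\varphi)$, with displacement $D$,
\begin{equation}\label{gap}
V_T(\varphi)-\E[W(\zeta)]\le e^{\|D\|_\infty}\Delta(\zeta).
\end{equation}
If $G$ is bounded, a sequence $(\zeta^n)$ in $\A_T(\varphi)$ is maximizing for $V_T(\varphi)$ if and only if $\Delta(\zeta^n)\to0$.
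\end{theorem}

The results of this subsection do not require $S^0$ to be a martingale. In particular, they apply to the geometric OU price of~\cite{Kato}.

\subsection{The form of the optimal liquidation}

We now remove trends and risk aversion, so that MI is the only reason to spread sales over time.

\begin{theorem}\label{th_form}
Let $G$ be completely positive with $\nu\ne0$, let $S^0$ be a martingale, and let $u(w)=w$. Then $\xi^*$ is deterministic and has the following form.

There is a constant $c\in(0,\infty]$, finite if $\kappa>0$, and a nondecreasing right-continuous function $D^*$ that equals $0$ on $[-\infty,0)$, is finite on $[0,T)$ and equals $c$ on $[T,\infty]$, such that
\begin{equation}\label{form}
\xi^*_t=\kappa D^*_t+\int_0^t\zeta^*_v\,dv
\end{equation}
for $t<T$, and also for $t=T$ if $c<\infty$. For almost every $t\in(0,T)$, the gradual rate $\zeta^*_t$ is strictly positive and
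\begin{equation}\label{EL}
\zeta^*_t=\int(D^*_t-D^*_{t-r})\,\nu(dr)=\int\big(1-e^{D^*_t-D^*_{t+r}}\big)\,\nu(dr).
\end{equation}
\begin{itemize}
\item[(a)] Let $\nu$ be finite. Then there are blocks at $0$ and at $T$. There is a block in $(0,T)$ if and only if $\nu$ has an atom in $(0,T)$, and each such atom $r$ produces blocks at all times $kr$ and $T-kr$, $k\in\mathbb N$, that lie in $(0,T)$. Moreover, $\xi^*$ is absolutely continuous on $(0,T)$ if and only if $\nu$ is.
\item[(b)] Let $\nu$ be infinite. Then there is no block in $[0,T)$. If $c<\infty$, there is none at $T$ either. If $c=\infty$, the price tends to zero as $t\uparrow T$, so any remaining shares are worthless.
\end{itemize}
\end{theorem}

\subsection{Case studies}

We keep the martingale price and the risk-neutral trader.

\emph{No recovery.} If $G\equiv\alpha$, every strategy that sells $\varphi$ shares has expected proceeds $(1-e^{-\alpha\varphi})/\alpha$. By Theorem~\ref{th_form}, constant kernels are the only manipulation-free kernels for which gradual selling is unnecessary. This is false in the additive model, where $(1-t)^+$ admits no manipulation and leads to purely discrete optimal strategies~\cite{GSS}.

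\emph{Exponential decay.} If $G(t)=\alpha e^{-\beta t}$ with $\beta>0$, then \eqref{form} and \eqref{EL} show that $D^*$ equals a constant $d$ on $[0,T)$, with
\[
d=1-e^{d-c},\qquad \alpha\varphi=c+\beta Td .
\]
This is the equation in Section 3.3.1 of~\cite{Kato} for a price that starts at its fundamental value.

\emph{Smooth decay.} Let $G\in C^2([0,\infty))$ be completely positive and nonconstant, for example $(1+t)^{-\gamma}$ with $\gamma>0$. Put $\bar\nu(t)=\nu((t,\infty])$. By \eqref{sonine} below, $\kappa G(0)=1$ and $G(0)\bar\nu=-\kappa G'-\bar\nu*G'$. So $\nu$ is finite and has a density on $(0,\infty)$, and the block--gradual--block form of~\cite{Kato} persists. For completely monotone kernels in the additive model, compare~\cite{AS}.

\emph{Delayed recovery.} The pair $\kappa=1$, $\nu=\delta_1$ corresponds to
\[
G(t)=\sum_{0\le n\le t}e^{-(t-n)}\frac{(t-n)^n}{n!}.
\]
This kernel is neither monotone nor convex, yet it admits neither kind of manipulation. Besides selling gradually, the trader sells a block at every time in $[0,T]$ whose distance from $0$ or from $T$ is an integer.

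\emph{Power-law decay.} If $G(t)=\alpha t^{-\gamma}$ with $0<\gamma<1$, then $\kappa=0$ and $\bar\nu(t)=\frac{\sin\pi\gamma}{\pi\alpha}t^{\gamma-1}$. All sales before $T$ are gradual. The case $c=\infty$ does occur here, so the market has a finite capacity.

\begin{proposition}\label{prop_sat}
Let $G(t)=\alpha t^{-\gamma}$ with $\alpha>0$ and $0<\gamma<1$, and let $S^0$ be a martingale. There is a constant $C_\gamma$, depending only on $\gamma$, such that for $\varphi>C_\gamma T^\gamma/\alpha$ we have $c=\infty$ and $V_T(\varphi)$ does not depend on $\varphi$.
\end{proposition}

\section{Concluding Remarks}\label{sec_concl}

For log-linear MI with a kernel satisfying [A], complete positivity plays the role that positive definiteness plays for additive MI. It characterizes the absence of manipulation and makes the execution problem convex. Unlike positive definiteness, it also rules out gains from intermediate purchases under a martingale price. Within this class, Kato's conclusion that price recovery causes gradual liquidation holds for every nonconstant kernel, when the trader is risk neutral and the price is a martingale.

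Some questions remain. Theorem~\ref{th_manip} concerns all horizons and all trade sizes, and we have not characterized the safe kernels for a fixed horizon or a position limit. Theorem~\ref{th_adapt} is restricted to sell-only strategies. We have also not described the blocks of $\xi^*$ when the price has a trend or the trader is risk averse.

\appendix
\section{Appendix: Proofs}\label{sec_app}

\subsection{Preliminaries}

If $S^0$ is a martingale, then, since $s\zeta$ is bounded and adapted,
\begin{equation}\label{mart}
\E[W(\zeta)]=\E\Big[S^0_T\int_0^Ts_t\zeta_t\,dt\Big].
\end{equation}
So a pathwise upper bound on $\int_0^Ts\zeta\,dt$ is also a bound on the expected proceeds.

\begin{lemma}\label{lem_reg}
For a strategy $\zeta$, the strategy $\zeta^{[\eps]}_t=\eps^{-1}\int_{t-\eps}^t\zeta_v\,dv$ is regular and satisfies $|\xi^{[\eps]}-\xi|\le\eps\|\zeta\|_\infty$ and $\|D^{[\eps]}\|_\infty\le\|D\|_\infty$. As $\eps\downarrow0$, on each path, $\zeta^{[\eps]}\to\zeta$ boundedly and almost everywhere, and $D^{[\eps]}\to D$ uniformly. If $\zeta\in\A_T(\varphi)$, then $\zeta^{[\eps]}\in\A_T(\varphi)$ and $\liminf\E[u(W(\zeta^{[\eps]}))]\ge\E[u(W(\zeta))]$.
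\end{lemma}

\begin{proof}
The processes $\xi^{[\eps]}$ and $D^{[\eps]}$ are the same moving averages of $\xi$ and $D$. The claims follow from this, Lebesgue's differentiation theorem and Fatou's lemma.
\end{proof}

When $G$ is completely positive, we write $\bar\nu(t)=\nu((t,\infty])$ and
\[
m(\ell)=\int_0^\ell\bar\nu(t)\,dt=\int(r\wedge\ell)\,\nu(dr).
\]
Dividing \eqref{LK} by $p$ and inverting the Laplace transform gives
\begin{equation}\label{sonine}
\kappa G+\bar\nu*G=1\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{lem_inv}
Let $G$ be completely positive. Every strategy satisfies
\begin{equation}\label{xiD}
\xi=\kappa D+\bar\nu*D,
\end{equation}
and every regular strategy satisfies \eqref{defA} almost everywhere. Conversely, if $D$ is adapted and $L$-Lipschitz with $D_0=0$, then $AD$ is a strategy with displacement $D$, and $|AD|\le(\kappa+m(T))L$.
\end{lemma}

\begin{proof}
Convolving \eqref{sonine} with $\zeta$ gives \eqref{xiD}. For Lipschitz $D$ with $D_0=0$, Fubini's theorem gives $AD=\kappa\dot D+\bar\nu*\dot D$, where we take $\dot D$ to be the upper left derivative. This is the derivative of the right side of \eqref{xiD}, it obeys the stated bound, and $G*AD=1*\dot D=D$ by \eqref{sonine}.
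\end{proof}

\subsection{Construction of a manipulation}

\begin{lemma}\label{lem_close}
Let $\zeta$ be a deterministic strategy on $[0,T_0]$ and let $\eps>0$. Then $\zeta$ extends to a round trip on some $[0,T]$ that, after $T_0$, either only sells, or only buys and does so only when $D_t>-\eps$.
\end{lemma}

\begin{proof}
If $\xi_{T_0}\le0$, sell $|\xi_{T_0}|$ shares at a constant rate. Otherwise put $\zeta_t=-(D_t+\eps)^+$ for $t>T_0$. This is a Volterra equation for $D$ with a Lipschitz nonlinearity, and Picard iteration gives a continuous solution on $[T_0,\infty)$. It suffices to show that $\xi$ reaches $0$.

If it does not, then $\int_{T_0}^\infty(D_t+\eps)^+dt\le\xi_{T_0}$, and so $\int_0^tD_v\,dv\to-\infty$. On the other hand, $G\ge0$ and $\xi>0$ after $T_0$, so
\[
\int_0^tD_v\,dv=(G*\xi)_t\ge-\max_{[0,T_0]}|\xi|\int_{t-T_0}^tG(v)\,dv .
\]
The right side is bounded below by [A], a contradiction.
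\end{proof}

\begin{proposition}\label{prop_nec}
If $G$ is not completely positive, there is a deterministic round trip $\zeta$, with displacement $D$, such that $\int_0^Te^{-ND_t}N\zeta_t\,dt\to\infty$ as $N\to\infty$.
\end{proposition}

\begin{proof}
For $a>0$, let $\rho_a$ be the locally integrable solution of $\rho_a+aG*\rho_a=aG$; see~\cite[Chapter 2]{GLS}.

Suppose first that $\rho_a\ge0$ a.e.\ for every $a$. Then $\rho_a\le aG$, so its Laplace transform exists for $p>0$, and $\hat\rho_a=a\hat G/(1+a\hat G)\le1$. Hence $\int_0^\infty\rho_a\le1$, and
\[
\frac a{1+a\hat G(p)}=a\Big(1-\int_0^\infty\rho_a\Big)+a\int_0^\infty(1-e^{-pr})\rho_a(r)\,dr
\]
is a Bernstein function. It converges to $1/\hat G(p)$ as $a\to\infty$. Finite pointwise limits of Bernstein functions are Bernstein functions~\cite[Chapter 3]{SSV}, so $G$ is completely positive, contrary to assumption.

Thus there are $a$ and $T_0$ such that $\rho_a<0$ on a subset of $(0,T_0)$ of positive measure. On $[0,T_0]$ put
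\[
g_t=1_{\{\rho_a(T_0-t)<0\}},\qquad D=a^{-1}\rho_a*g,\qquad \zeta=g-aD .
\]
The resolvent equation gives $G*\zeta=D$, and $D_{T_0}=-3\eps$ for some $\eps>0$. This strategy buys only when $D>0$. On the set $B=\{t\le T_0:D_t<-2\eps\}$, which has positive measure, it sells at a rate of at least $2a\eps$.

Extend $\zeta$ to a round trip by Lemma~\ref{lem_close}. All purchases then occur where $D>-\eps$, so
\[
\int_0^Te^{-ND_t}N\zeta_t\,dt\ge N\Big(2a\eps|B|e^{2N\eps}-e^{N\eps}\int_0^T\zeta^-_t\,dt\Big)\longrightarrow\infty.\qedhere
\]
\end{proof}

\begin{rem}
The existence of a profitable round trip needs only a positive price that is unbounded above. Let the price be $f(-D_t)$, where $f:\R\to(0,\infty)$ is nondecreasing and unbounded. On $[0,T_0]$, the strategy $N\zeta$ above earns at least $2a\eps|B|Nf(2N\eps)-O(N)$. Closing it by Lemma~\ref{lem_close} with threshold $1$ costs at most $f(1)N|\xi_{T_0}|$. The total is positive for large $N$, although the horizon may now depend on $N$.
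\end{rem}

\subsection{Proof of Theorem \ref{th_avg}}

The process $D^\theta=-\log s^\theta$ is adapted, uniformly Lipschitz and zero at time $0$. By Lemma~\ref{lem_inv}, $\zeta^\theta=AD^\theta$ is a regular strategy with price factor $s^\theta$. We have $\dot D^\theta=(1-w)\dot D+w\dot D'$. Since $s^\theta=(1-\theta)s/(1-w)=\theta s'/w$, we also have
\[
D^\theta_t-D^\theta_{t-r}=D_t-D_{t-r}+\log\frac{1-w_t}{1-w_{t-r}}=D'_t-D'_{t-r}+\log\frac{w_t}{w_{t-r}} .
\]
Averaging these two expressions with weights $1-w_t$ and $w_t$ gives
\begin{equation}\label{logsum}
D^\theta_t-D^\theta_{t-r}=(1-w_t)(D_t-D_{t-r})+w_t(D'_t-D'_{t-r})+H(w_t|w_{t-r}).
\end{equation}
Integration against $\nu$ proves \eqref{avg_formula}. Multiplying \eqref{avg_formula} by $s^\theta_t$ gives the first inequality in \eqref{avg_ineq}. The second follows from \eqref{xiD}, because $D^\theta\le(1-\theta)D+\theta D'$ by convexity of $-\log$.

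Conversely, assume \eqref{avg_ineq} and take $\zeta=0$. Then
\[
\theta\xi'_T\ge\int_0^T\zeta^\theta_t\,dt\ge\theta\int_0^T\frac{s'_t\zeta'_t}{1-\theta+\theta s'_t}\,dt .
\]
Divide by $\theta$, let $\theta\downarrow0$, and use Lemma~\ref{lem_reg} to remove regularity. We obtain
\begin{equation}\label{passive}
\int_0^Ts_t\zeta_t\,dt\le\xi_T\quad\text{for every strategy.}
\end{equation}
By Proposition~\ref{prop_nec}, $G$ is completely positive.\qed

\subsection{Proofs of Theorem \ref{th_adapt} and Proposition \ref{prop_attain}}

\begin{proof}[Proof of Theorem \ref{th_adapt}]
Let $(\zeta^n)$ be a maximizing sequence. By Lemma~\ref{lem_reg}, we may assume that each $\zeta^n$ is regular. We have $D^n\ge0$, and for every Borel set $B\subset[0,T]$, on every path,
\[
\int_BD^n_t\,dt\le\varphi\sup\Big\{\int_{B'}G:\ B'\subset[0,T],\ |B'|\le|B|\Big\}.
\]
Hence $(D^n)$ is uniformly integrable under $P\otimes dt$.

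Apply Theorem~\ref{th_avg} to $\zeta^n$ and $\zeta^k$ with $\theta=1/2$, and denote the resulting processes by $\zeta^{nk}$, $s^{nk}$ and $w^{nk}$. Then $\zeta^{nk}\in\A_T(\varphi)$, and
\begin{gather*}
W(\zeta^{nk})=\tfrac12W(\zeta^n)+\tfrac12W(\zeta^k)+\Gamma^{nk},\\
\Gamma^{nk}=\int_0^T\!\!\int S^0_ts^{nk}_tH(w^{nk}_t|w^{nk}_{t-r})\,\nu(dr)\,dt .
\end{gather*}
Since $W(\zeta^{nk})\le\varphi\bar S$, concavity of $u$ gives
\[
V_T(\varphi;u)\ge\tfrac12\E[u(W(\zeta^n))]+\tfrac12\E[u(W(\zeta^k))]+\E[u'_+(\varphi\bar S)\Gamma^{nk}],
\]
where the right derivative $u'_+$ is strictly positive. So the last term tends to $0$ as $n,k\to\infty$.

Choose $\delta>0$ with $\bar\nu(\delta)>0$, and let $\nu_0$ be the restriction of $\nu$ to $(\delta,\infty]$, normalized to a probability measure. Then $s^{nk}_tH(w^{nk}_t|w^{nk}_{t-r})\to0$ in measure under $P\otimes dt\otimes\nu_0$. We have $s^{nk}\ge e^{-D^n}/2$, the sequence $(D^n)$ is bounded in $L^1$, and $H(x|y)\ge2(x-y)^2$ by Pinsker's inequality. Therefore $w^{nk}_t-w^{nk}_{t-r}\to0$ in measure and, being bounded, in $L^1(P\otimes dt\otimes\nu_0)$. For $t\le T$, put
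\[
e(t)=\limsup_{n,k\to\infty}\E\int_{-\infty}^t|w^{nk}_v-\tfrac12|\,dv .
\]
Integrating the inequality $|w_v-\frac12|\le|w_v-w_{v-r}|+|w_{v-r}-\frac12|$ against $\nu_0$ gives $e(t)\le e(t-\delta)$. Since $w^{nk}=1/2$ at negative times, $e(T)=0$.

Now $w^{nk}=1/(1+e^{D^k-D^n})$, so $(D^n)$ is Cauchy in measure. By uniform integrability it is Cauchy in $L^1(P\otimes dt)$, and by \eqref{xiD} so is $(\xi^n)$. Along a subsequence that converges almost everywhere, put $\xi^*_t=\lim_{v\downarrow t}\limsup_n\xi^n_v$ for $t<T$, and $\xi^*_T=\varphi$. This is a liquidation, and it is a version of the limit. Two maximizing sequences can be interlaced into one, so the limit does not depend on the sequence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_attain}]
Completing $\zeta\in\A_T(\varphi)$ by a block at $T$ gives a liquidation $\xi$ with $\overline W(\xi)\ge W(\zeta)$, with equality if no block is needed. If liquidations $\xi^n$ converge to $\xi$ at almost every time, then $\tau^n_a\to\tau_a$ for almost every $a$. Fatou's lemma, applied to the inner and then to the outer integral, gives $\limsup\overline W(\xi^n)\le\overline W(\xi)$. If $G(0)<\infty$, dominated convergence gives $\overline W(\xi^n)\to\overline W(\xi)$. Since $\overline W\le\varphi\bar S$, Theorem~\ref{th_adapt} now yields $\E[u(\overline W(\xi^*))]\ge V_T(\varphi;u)$.

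Let $\xi$ be any liquidation. Put $D_t=\int_{[0,t]}G(t-v)\,d\xi_v$ and $d\tilde\xi=1_{\{D<\infty\}}d\xi$. It remains to find $\zeta^n\in\A_T(\varphi)$ such that
\[
\xi^n\to\tilde\xi\ \text{ in }L^1(P\otimes dt),\qquad \liminf\E[u(W(\zeta^n))]\ge\E[u(\overline W(\xi))].
\]
Indeed, this shows that $\E[u(\overline W(\xi))]\le V_T(\varphi;u)$, and that equality forces $\tilde\xi=\xi^*$ on $[0,T)$.

If $G(0)<\infty$, sell at rate $(\xi_t-\xi_{t-\eps})/\eps$ until $T-\eps$, sell the remainder at a constant rate, and let $\eps\downarrow0$.

Let $G(0)=\infty$. Then $D=\infty$ at the atoms of $\xi$, and $\overline W(\xi)=\int S^0e^{-D}d\xi$. On $\{D<\infty\}$ we have
\[
I_\eps(t):=\int_{[t-\eps,t]}G(t-v)\,d\xi_v\downarrow0\qquad(\eps\downarrow0).
\]
Given $n$, we can therefore choose constants $\eps_j\downarrow0$ such that the progressive set $K=\bigcap_j\{I_{\eps_j}\le1/j\}\subset\{D<\infty\}$ satisfies $\E\int1_{K^c}\,d\tilde\xi\le1/n$. The process $\xi^K=\int1_K\,d\xi$ is adapted and continuous. Since $G$ is nonincreasing, for every $t$,
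\[
\int_{[t-\eps_j,t]}G(t-v)\,d\xi^K_v\le\sup_{t'\in K,\ t'\le t}I_{\eps_j}(t')\le1/j ,
\]
where an empty supremum is $0$. So $G*d\xi^K$ is the uniform limit of the continuous functions $(G\wedge G(\eps_j))*d\xi^K$, and it is continuous. As $\eps\downarrow0$, the displacements of the strategies $(\xi^K_t-\xi^K_{t-\eps})/\eps$ converge to it uniformly. Their proceeds therefore converge to
\[
\int S^0e^{-G*d\xi^K}d\xi^K\ge\int_KS^0e^{-D}d\xi .
\]
The right side tends to $\overline W(\xi)$ in probability as $n\to\infty$. A diagonal choice of $\eps$ gives the required sequence.
\end{proof}

\subsection{Proof of Theorem \ref{th_gap}}

Write $J(\zeta)=\E[W(\zeta)]$. By Taylor's formula and Fubini's theorem,
\begin{equation}\label{taylor}
J(\zeta+\eta)=J(\zeta)+\E\int_0^TM_t\eta_t\,dt+O(\|\eta\|_\infty^2).
\end{equation}
We also have
\begin{equation}\label{FW}
\Delta(\zeta)=\sup_{\tilde\zeta\in\A_T(\varphi)}\E\int_0^TM_t(\tilde\zeta_t-\zeta_t)\,dt .
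\end{equation}
Indeed, $M_T>0$, so completing $\tilde\zeta$ by a terminal block gives $\int M\tilde\zeta\,dt\le\int_0^\varphi M_{\tau_a}da$, and each $\tau_a$ is a stopping time. For the opposite inequality, sell everything during the interval of length $\eps$ that starts at $\tau\wedge(T-\eps)$. Then use that $M$ is continuous and that $|M|$ is bounded by a multiple of $\bar S$.

Let $\zeta,\zeta'\in\A_T(\varphi)$ be regular, and put $C=e^{\|D\|_\infty}\ge1$. In Theorem~\ref{th_avg} we have $s'/s\le C$. Hence $w\le C\theta$, and $\zeta^\theta\ge(1-C\theta)\zeta$ by \eqref{avg_formula}. The strategy
\[
\tilde\zeta=\zeta+\frac{\zeta^\theta-\zeta}{C\theta}
\]
is thus nonnegative. By \eqref{avg_ineq}, it sells at most $\xi_T+(\varphi-\xi_T)/C\le\varphi$ shares.

The process $D^\theta-D=-\log(1-\theta+\theta e^{D-D'})$ has Lipschitz constant $O(\theta)$, so $\|\zeta^\theta-\zeta\|_\infty=O(\theta)$ by Lemma~\ref{lem_inv}. Now \eqref{avg_ineq}, \eqref{taylor} and \eqref{FW} give
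\[
\theta\big(J(\zeta')-J(\zeta)\big)\le J(\zeta^\theta)-J(\zeta)\le C\theta\Delta(\zeta)+O(\theta^2).
\]
Letting $\theta\downarrow0$ and maximizing over $\zeta'$ proves \eqref{gap} for regular $\zeta$. The general case follows from Lemma~\ref{lem_reg}, because the marginal revenues of $\zeta^{[\eps]}$ converge to $M$ uniformly in $t$ and are dominated by a multiple of $\bar S$.

Let $G$ be bounded. Then $\|D\|_\infty\le\varphi\|G\|_\infty$ on $\A_T(\varphi)$, so $\Delta(\zeta^n)\to0$ implies that $(\zeta^n)$ is maximizing. For the converse, put $\eta=\tilde\zeta-\zeta$ with $\tilde\zeta\in\A_T(\varphi)$. For $\theta\in[0,1]$,
\[
\frac{d^2}{d\theta^2}J(\zeta+\theta\eta)=\E\int_0^TS^0e^{-G*(\zeta+\theta\eta)}\big\{(G*\eta)^2(\zeta+\theta\eta)-2(G*\eta)\eta\big\}dt\ge-2C',
\]
where $C'=2\varphi^2\|G\|_\infty\E[\bar S]$. By \eqref{FW},
\[
0\le\Delta(\zeta)\le\frac{V_T(\varphi)-J(\zeta)}\theta+C'\theta\qquad\text{for all }\theta\in(0,1].
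\]
So $\Delta$ tends to zero along every maximizing sequence.\qed

\subsection{A variational problem for the price path}

In this subsection $G$ is completely positive with $\nu\neq0$, and $S^0$ is a martingale. Let $\nu_T$ be the image of $\nu$ under $r\mapsto r\wedge T$. For $t\in(0,T)$, replacing $\nu$ by $\nu_T$ changes neither \eqref{defA} nor \eqref{EL}. For a function $D$ of bounded variation on $[0,T]$, extended by $0$ to negative times, put
\begin{align*}
R(D)&=\kappa(1-e^{-D_T})+\int\nu_T(dr)\int_0^Te^{-D_t}(D_t-D_{t-r})\,dt,\\
Q(D)&=\kappa D_T+\int\nu_T(dr)\int_{T-r}^TD_t\,dt .
\end{align*}
The inner integrals are $O(r)$. For a regular strategy, Lemma~\ref{lem_inv} gives $R(D)=\int_0^Ts\zeta\,dt$ and $Q(D)=\xi_T$. By dominated convergence, $R$ and $Q$ are continuous along uniformly bounded sequences of nonnegative nondecreasing functions that converge almost everywhere and at $T$.

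\begin{lemma}\label{lem_approx}
Let $D:[0,T]\to[0,\infty)$ be nondecreasing with $Q(D)\le\varphi$. There are deterministic $\zeta^n\in\A_T(\varphi)$ with $\E[W(\zeta^n)]\to R(D)$ and $\xi^n\to\kappa D+\bar\nu*D$ in $L^1(0,T)$.
\end{lemma}

\begin{proof}
Let $D^n$ be the piecewise linear function with $D^n_0=0$ that agrees with $D$ at $kT/n$ for $1\le k\le n$. Then $AD^n\ge0$ and $Q(D^n)\to Q(D)$. Take $\zeta^n=\min\{1,\varphi/Q(D^n)\}AD^n$, and use the continuity of $R$ together with \eqref{xiD}.
\end{proof}

\begin{lemma}\label{lem_var}
Let $0<c<\infty$ and $\lambda=e^{-c}$. Among functions of bounded variation, $R-\lambda Q$ has a maximizer $D^c$ that is nonnegative, nondecreasing and right-continuous, with $D^c_T=c$. Every maximizer equals $D^c$ almost everywhere. When extended by $c$ after $T$, the function $D^c$ satisfies the second equality in \eqref{EL} for almost every $t\in(0,T)$. The map $c\mapsto Q(D^c)$ is continuous.
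\end{lemma}

\begin{proof}
\emph{Step 1: reformulation.} Let $h(a,b)=a\log(a/b)-a+b\ge0$. For measurable $s:\R\to(0,\infty)$, put
\[
\mathcal E(s)=\int\nu_T(dr)\int_\R h(s_t,s_{t-r})\,dt .
\]
Let $\mathcal P$ be the set of such $s$ that equal $1$ on $(-\infty,0)$ and $\lambda$ on $(T,\infty)$. Given $D$, extend it by $c$ after $T$, so that $s=e^{-D}\in\mathcal P$. We have
\[
h(s_t,s_{t-r})=-s_t(D_t-D_{t-r})+s_{t-r}-s_t,\qquad\int_\R(s_{t-r}-s_t)\,dt=r(1-\lambda).
\]
Therefore
\[
\int_\R h(s_t,s_{t-r})\,dt=rh(\lambda,1)-\int_0^Ts_t(D_t-D_{t-r})\,dt+\lambda\int_{T-r}^TD_t\,dt,
\]
and so
\begin{equation}\label{energy}
R(D)-\lambda Q(D)=(\kappa+m(T))h(\lambda,1)-\kappa h(\lambda,e^{-D_T})-\mathcal E(s).
\end{equation}
The second term on the right vanishes when $D_T=c$. It remains to minimize $\mathcal E$ on $\mathcal P$.

\emph{Step 2: existence and uniqueness.} The representation
\[
h(a,b)=\iint\big(1_{\{b<y<x<a\}}+1_{\{a<x<y<b\}}\big)\frac{dx\,dy}y
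\]
shows that truncating $s$ to $[\lambda,1]$ does not increase $\mathcal E$. For $s,s'\in\mathcal P$ and $w=s'/(s+s')$, the algebraic identity \eqref{logsum} gives
\begin{equation}\label{strict}
\frac{\mathcal E(s)+\mathcal E(s')}2=\mathcal E\Big(\frac{s+s'}2\Big)+\int\nu_T(dr)\int_\R\frac{s_t+s'_t}2H(w_t|w_{t-r})\,dt .
\end{equation}
The functional $\mathcal E$ is convex, and it is finite on step functions in $\mathcal P$. By Fatou's lemma it is lower semicontinuous on the closed bounded convex set $\{\lambda\le s\le1\}\subset L^2(0,T)$. Hence it has a minimizer $s$ with values in $[\lambda,1]$.

If $s'\in\mathcal P$ is another minimizer, then \eqref{strict} gives some $r>0$ with $w_t=w_{t-r}$ for almost every $t$. Since $w=1/2$ at negative times, $s'=s$ almost everywhere.

\emph{Step 3: monotonicity.} Let $s'_t=s_{t-\eps}$ with $\eps>0$. Since $\partial_a\partial_bh=-1/b<0$,
\[
\mathcal E(s\wedge s')+\mathcal E(s\vee s')\le\mathcal E(s)+\mathcal E(s')=2\mathcal E(s).
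\]
Because $\lambda\le s\le1$, both $s\wedge s'$ and the translate $(s\vee s')(\cdot+\eps)$ belong to $\mathcal P$. So both are minimizers, and uniqueness gives $s\le s'$ almost everywhere. As $\eps$ is arbitrary, $s$ has a nonincreasing right-continuous version. Put $D^c=-\log s$. The assertions about maximizers now follow from \eqref{energy}.

\emph{Step 4: the equation.} Let $I\subset(0,T)$ be an interval. We differentiate $\mathcal E(s+\eps1_I)$ at $\eps=0$ under the integral sign. This is justified because $|\nabla h(a,b)|\le C|a-b|$ on compact subsets of $(0,\infty)^2$, and
\[
\int_\R\big(|s_t-s_{t-r}|+|1_I(t)-1_I(t-r)|\big)\,dt\le3r .
\]
We obtain
\[
\int_I\int\Big(\log\frac{s_t}{s_{t-r}}+1-\frac{s_{t+r}}{s_t}\Big)\nu_T(dr)\,dt=0 .
\]
Since $I$ is arbitrary, this is the required equality.

\emph{Step 5: continuity in $c$.} Let $c_n\to c$. By Helly's theorem, every subsequence of $(D^{c_n})$ has a further subsequence that converges pointwise, and the limit equals $c$ at $T$. By the continuity of $R$ and $Q$, the limit maximizes $R-\lambda Q$, so it equals $D^c$ almost everywhere. Hence $Q(D^{c_n})\to Q(D^c)$.
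\end{proof}

\begin{proposition}\label{prop_opt}
We have $\sup_{\zeta\in\A^\pm_T(\varphi)}\E[W(\zeta)]=V_T(\varphi)$, and the risk-neutral optimal liquidation satisfies \eqref{form} and \eqref{EL} for some $c$ and $D^*$ as in Theorem~\ref{th_form}.
\end{proposition}

\begin{proof}
Let $V^\pm$ denote the supremum. By Lemmas~\ref{lem_var} and~\ref{lem_reg}, every strategy satisfies
\[
\int_0^Ts_t\zeta_t\,dt-e^{-c}\xi_T\le R(D^c)-e^{-c}Q(D^c)
\]
on every path. By \eqref{mart} and Lemma~\ref{lem_approx}, whenever $Q(D^c)\le\varphi$,
\begin{equation}\label{sandwich}
R(D^c)\le V_T(\varphi)\le V^\pm\le R(D^c)+e^{-c}(\varphi-Q(D^c)).
\end{equation}
The function $c\mapsto Q(D^c)$ is continuous, and $\kappa c\le Q(D^c)\le(\kappa+m(T))c$. So one of the following two cases holds.

\emph{Case 1: $Q(D^c)=\varphi$ for some $c$.} Then \eqref{sandwich} is a chain of equalities. Put $D^*=D^c$. The sequence from Lemma~\ref{lem_approx} is maximizing, so Theorem~\ref{th_adapt} gives $\xi^*=\kappa D^*+\bar\nu*D^*$ on $[0,T]$. By Fubini's theorem this is \eqref{form}.

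\emph{Case 2: $Q(D^c)<\varphi$ for all $c$.} Then $\kappa=0$, and \eqref{sandwich} gives
\[
V^\pm=V_T(\varphi)=\lim_{c\to\infty}R(D^c).
\]
Since $m(T-t)D^c_t\le Q(D^c)<\varphi$, the functions $D^c$ are locally bounded on $[0,T)$, uniformly in $c$. By Helly's theorem, along some sequence $c_n\to\infty$ they converge almost everywhere to a nondecreasing right-continuous $D^*$ that is finite on $[0,T)$ and infinite on $[T,\infty]$.

The functions $\bar\nu*D^{c_n}$ are bounded by $\varphi$ and converge to $\bar\nu*D^*$ on $[0,T)$. Lemma~\ref{lem_approx}, a diagonal choice and Theorem~\ref{th_adapt} give \eqref{form} for $t<T$. Finally, integrate the equation for $D^{c_n}$ over a compact interval in $(0,T)$. For each $r$, the time integrals on both sides converge and are $O(r)$ uniformly in $n$. So \eqref{EL} passes to the limit.
\end{proof}

\subsection{Proof of Theorem \ref{th_manip}}

Clearly (i) implies (ii). So does (iii), because round trips belong to $\A^\pm_T(\varphi)$ and $V_T(\varphi)\le\varphi$ by \eqref{mart}. Proposition~\ref{prop_nec} shows that (ii) implies (iv).

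Assume (iv). Then \eqref{avg_ineq} holds, hence so does \eqref{passive}, and (i) follows from \eqref{mart}. If $\nu\ne0$, then (iii) is part of Proposition~\ref{prop_opt}. If $\nu=0$, then $\int_0^Ts\zeta\,dt=\kappa(1-e^{-\xi_T/\kappa})$ for every strategy, and (iii) is immediate.\qed

\subsection{Proofs of Theorem \ref{th_form} and Proposition \ref{prop_sat}}

\begin{proof}[Proof of Theorem \ref{th_form}]
By Proposition~\ref{prop_opt}, it remains to prove the positivity of $\zeta^*$ and assertions (a) and (b). We write $D=D^*$ and use \eqref{EL} with $\nu_T$. We call its two integrals the backward and the forward integral.

\emph{Positivity.} Let $r_0>0$ be the largest point of the support of $\nu_T$. Suppose that both integrals vanish at some $t\in(0,T)$. By monotonicity, $D$ is constant on $(t-r_0,t+r_0)$. Let $(a,b)$ be the maximal open interval of constancy that contains $t$.

If $b\le T$, then on $(b-r_0,b)\subset(0,T)$ the backward integral is zero and the forward integral is positive. If $b>T$, the constant value is $c$, so $b=\infty$ and $a\ge0$. Then on $(a,a+r_0)\subset(0,T)$ the forward integral is zero and the backward integral is positive. Both cases contradict \eqref{EL}. Hence $\zeta^*>0$ almost everywhere, and in particular
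\begin{equation}\label{between}
0<D_t<c\qquad(0<t<T).
\end{equation}

\emph{Proof of (a).} Let $N$ be the total mass of $\nu$. Here $\kappa>0$ and $c<\infty$, so the blocks of $\xi^*$ are $\kappa$ times the jumps of $D$. By right-continuity, the two integrals in \eqref{EL} agree for every $t\in(0,T)$. Letting $t\downarrow0$ and $t\uparrow T$ gives
\begin{align*}
ND_0&=\int(1-e^{D_0-D_r})\,\nu_T(dr),\\
N(1-e^{D_{T-}-c})&=\int(D_{T-}-D_{(T-r)-})\,\nu_T(dr).
\end{align*}
In view of \eqref{between}, the first equation excludes $D_0=0$ and the second excludes $D_{T-}=c$. So there are blocks at both ends.

Next put $a_t=\int D_{t-r}\,\nu_T(dr)$ and $b_t=\int e^{-D_{t+r}}\,\nu_T(dr)$. Equation \eqref{EL} reads $ND_t+e^{D_t}b_t=N+a_t$. For $0<t<t'<T$, it follows that
\[
N(D_{t'}-D_t)+(e^{D_{t'}}-e^{D_t})b_{t'}=(a_{t'}-a_t)+e^{D_t}(b_t-b_{t'}),
\]
and all four terms are nonnegative. Let $\mu=dD$, a finite measure on $[0,T]$. Let $\tilde\nu$ be the sum of $\nu|_{(0,T)}$ and its reflection about $0$. The atom of $\nu_T$ at $T$ contributes only constants to $a$ and $b$ on $(0,T)$. Since $0\le D\le c$, there is thus a constant $C$ such that
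\[
C^{-1}\mu*\tilde\nu\le\mu\le C\mu*\tilde\nu\quad\text{as measures on }(0,T).
\]
By the upper bound, $\mu$ is atomless on $(0,T)$ if $\nu$ is, and absolutely continuous there if $\nu$ is. The lower bound gives $\mu\ge C^{-1}D_0\,\nu$ on $(0,T)$, which proves both converses. Applied repeatedly, starting from the atoms of $\mu$ at $0$ and $T$, it also gives the blocks at $kr$ and $T-kr$.

\emph{Proof of (b).} Since $\nu$ is infinite, $m(\eps)/\eps\to\infty$ as $\eps\downarrow0$. Let $t_0\in[0,T)$ and $0<\eps<\delta<(T-t_0)/2$. Integrate \eqref{EL} over $(t_0,t_0+\eps)$.

For each $r$, the backward side contributes at least $(r\wedge\eps)(D_{t_0}-D_{t_0-})$. Since $1-e^{-x}\le x\wedge1$, the forward side contributes at most $(r\wedge\eps)(D_{t_0+2\delta}-D_{t_0})$ if $r\le\delta$, and at most $\eps$ otherwise. Thus
\[
(D_{t_0}-D_{t_0-})\,m(\eps)\le(D_{t_0+2\delta}-D_{t_0})\,m(\eps)+\eps\bar\nu(\delta).
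\]
Divide by $m(\eps)$, let $\eps\downarrow0$, and then let $\delta\downarrow0$. This shows that $D$ has no jump at $t_0$.

Now suppose that $D_{T-}<c$. Integrating over $(T-\eps,T)$ gives, in the same way,
\[
(1-e^{D_{T-}-c})\,m(\eps)\le(D_{T-}-D_{T-2\delta})\,m(\eps)+\eps D_{T-}\bar\nu(\delta),
\]
and the same limits give a contradiction. So $D_{T-}=c$, and (b) follows from \eqref{form}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_sat}]
Let $D=D^c$ with $c<\infty$. The proof of (b) uses only monotonicity and \eqref{EL}, so $D_0=0$. Put $x_{t,r}=D_t-D_{t-r}\ge0$, and let $0<\ell\le T$. Integrating \eqref{EL} over $(T-\ell,T)$ gives
\begin{align*}
\int\nu_T(dr)\int_{T-\ell}^Tx_{t,r}\,dt&=\int\nu_T(dr)\int_{T-\ell+r}^{T+r}(1-e^{-x_{t,r}})\,dt\\
&\le\int\nu_T(dr)\int_{T-\ell}^T(1-e^{-x_{t,r}})\,dt+m(\ell).
\end{align*}
We use $x-1+e^{-x}\ge(x-1)^+$ and keep only $r\ge\ell$ and $t>T-\ell/2$. This yields
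\[
\tfrac12\ell\bar\nu(\ell)\,(D_{T-\ell/2}-D_{T-\ell}-1)\le m(\ell)=\ell\bar\nu(\ell)/\gamma .
\]
So $D_{T-\ell/2}-D_{T-\ell}\le1+2/\gamma$. Summing over $\ell=T,T/2,T/4,\dots$ gives
\[
D_{T-r}\le(1+2/\gamma)\big(1+\log_2(T/r)\big),\qquad0<r\le T .
\]
Hence $Q(D^c)=\int_0^T\bar\nu(r)D_{T-r}\,dr\le C_\gamma T^\gamma/\alpha$ for every finite $c$. For larger $\varphi$ we are in Case 2 of Proposition~\ref{prop_opt}. There $c=\infty$, and $V_T(\varphi)=\lim_{c\to\infty}R(D^c)$ does not depend on $\varphi$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABDNT} E. Abi Jaber, A. Bondi, N. De Carvalho, E. Neuman and S. Tuschmann, Fredholm approach to nonlinear propagator models, arXiv:2503.04323 (2025).
\bibitem{Alf} A. Alfonsi, Nonnegativity preserving convolution kernels. Application to stochastic Volterra equations in closed convex domains and their approximation, arXiv:2302.07758 (2023).
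\bibitem{AFS} A. Alfonsi, A. Fruth and A. Schied, Optimal execution strategies in limit order books with general shape functions, \emph{Quant. Finance} 10 (2010).
\bibitem{AS} A. Alfonsi and A. Schied, Capacitary measures for completely monotone kernels via singular control, \emph{SIAM J. Control Optim.} 51 (2013).
\bibitem{ASS} A. Alfonsi, A. Schied and A. Slynko, Order book resilience, price manipulation, and the positive portfolio problem, \emph{SIAM J. Financial Math.} 3 (2012).
\bibitem{AC} R. Almgren and N. Chriss, Optimal execution of portfolio transactions, \emph{J. Risk} 3 (2000).
\bibitem{BBF1} D. Becherer, T. Bilarev and P. Frentrup, Optimal asset liquidation with multiplicative transient price impact, \emph{Appl. Math. Optim.} 78 (2018).
\bibitem{BBF2} D. Becherer, T. Bilarev and P. Frentrup, Optimal liquidation under stochastic liquidity, \emph{Finance Stoch.} 22 (2018).
\bibitem{BN} H. Berestycki and L. Nirenberg, On the method of moving planes and the sliding method, \emph{Bol. Soc. Brasil. Mat.} 22 (1991).
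\bibitem{BL} D. Bertsimas and A. W. Lo, Optimal control of execution costs, \emph{J. Financial Markets} 1 (1998).
\bibitem{CN} Ph. Cl\'ement and J. A. Nohel, Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels, \emph{SIAM J. Math. Anal.} 12 (1981).
\bibitem{GSS} J. Gatheral, A. Schied and A. Slynko, Transient linear price impact and Fredholm integral equations, \emph{Math. Finance} 22 (2012).
\bibitem{GLS} G. Gripenberg, S.-O. Londen and O. Staffans, \emph{Volterra Integral and Functional Equations}, Cambridge University Press, 1990.
\bibitem{GZ} X. Guo and M. Zervos, Optimal execution with multiplicative price impact, \emph{SIAM J. Financial Math.} 6 (2015).
\bibitem{HS} G. Huberman and W. Stanzl, Price manipulation and quasi-arbitrage, \emph{Econometrica} 72 (2004).
\bibitem{Kato} T. Kato, An optimal execution problem with a geometric Ornstein--Uhlenbeck price process, arXiv:1107.1787 (2011, revised 2014).
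\bibitem{Lee} M. Lee, Price manipulation in nonlinear transient impact models: rigidity before memory and complete positivity after memory, arXiv:2609.02447 (2026).
\bibitem{OW} A. Obizhaeva and J. Wang, Optimal trading strategy and supply/demand dynamics, \emph{J. Financial Markets} 16 (2013).
\bibitem{PSS} S. Predoiu, G. Shaikhet and S. Shreve, Optimal execution in a general one-sided limit-order book, \emph{SIAM J. Financial Math.} 2 (2011).
\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v{c}ek, \emph{Bernstein Functions: Theory and Applications}, 2nd ed., De Gruyter, 2012.
\bibitem{ZF} G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, \emph{SIAM J. Control} 6 (1968).
\end{thebibliography}

\end{document}
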